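# Memorizing balls with partly random hyperplanes: a learned bias stores log₂ ln N bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many partly random hyperplanes a shallow network needs to memorize $N$ small, randomly labelled balls with orthonormal centres. With random weights and learned biases, the sharp threshold is $N/\log_2\ln N$ for the step, ReLU and hardtanh activations, and a greedy algorithm attains it. Below the threshold, the least error is asymptotically Shannon's distortion–rate function for a fair coin.

## I. Introduction

We ask how much more a random neural network can memorize if its hyperplanes may be shifted, or turned about the origin, after the labels have been seen. For $N$ small balls with orthonormal centres in $\mathbb R^n$, the step activation and a learned output layer, we obtain the following widths. Random biases are uniform on $[-k,k]$.

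| Weights | Biases | Width needed |
|---|---|---|
| learned | random | of order $k\sqrt N$, with an explicit limit law |
| random | learned | $(1+o(1))\,N/\log_2\ln N$ |
| random | random | $(1+o(1))\,kN\sqrt{n/(8\ln N)}$ |

The middle row is the main result, and it also holds for ReLU and hardtanh. It says that $m$ neurons store about $m\log_2\ln m$ labels, although only $2m+1$ parameters are trained.

The question comes from Schavemaker [1], who studies the probability that one hyperplane of each type separates two balls. The appendix of [1] has networks with random and with learned biases memorize stand-ins for discs. It conjectures that learned biases help most for small balls in high dimension, a regime its experiments do not reach. We compute the advantage in that regime.

Separation by fully random layers is studied in [2], [3]. Williams et al. [4] prove universal approximation when only the biases are trained, and Chaudhari and Moura [5] analyse the training dynamics. For the capacity considered here, the best bounds we know of are the lower bound of about $2m$ from Cover's theorem [6] and the upper bound $O(m\log m)$ from VC theory [7], [8]. Neither has the right order.

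Our iterated logarithm is that of the Darling–Erdős theorem [9]: sliding a hyperplane past $N$ points produces only about $\ln N$ nearly independent features. The algorithm picks one of them per neuron, as the encoder of [10] picks one column per section of a Gaussian matrix under squared loss. Its potential is inspired by Freund's boosting potentials [11] and Föllmer's drift [12]. The converse must show that the remaining positions of the hyperplane are of no use, even with output coefficients of very different sizes. For this we split the coefficients into a head and a tail, in the spirit of [13].

§II fixes the model. §§III–V treat random biases, random weights and the fully random case, and §VI compares the results and states their limits.

## II. Setting

We write $(\cdot\mid\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, and $\mathsf B[x,r]$ for an open ball. Let $e_1,\dots,e_N\in\mathbb R^n$ be orthonormal, and let $y_1,\dots,y_N$ be independent fair signs. A *network* is a function
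$$f(x)=a_0+\sum_{j=1}^m a_j\,\rho\big((w_j\mid x)-b_j\big),\qquad w_j\in\mathbb S^{n-1}.$$
The activation $\rho$ is the step $[t>0]$, the ReLU $t_+$, or the hardtanh $\max(-1,\min(1,t))$.

Random weights are uniform on $\mathbb S^{n-1}$. Random biases are uniform on $[-k,k]$, with $k\ge1$ fixed. Random parameters are independent of each other and of the labels. *Learned* parameters may depend on everything, and the $a_j$ are always learned.

**Definition.** The *error* of $f$ is the fraction of indices $i$ for which there is no $r>0$ with $y_if>0$ on $\mathsf B[e_i,r]$. If the error is zero, $f$ *memorizes* the balls.

The error is at least the fraction of $i$ with $y_if(e_i)\le0$, with equality if $f$ is continuous at the centres. The networks we construct are almost surely continuous there, so we work with the centres.

Limits are taken as $N\to\infty$, with arbitrary $n\ge N$. "Whp" means with probability tending to one. The positive constants $c,C$ may change from line to line. We write $G$ for a standard Gaussian variable, $\Phi$ for its distribution function, and
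$$L=\ln\ln N.$$

## III. Random biases

With random biases and learned weights there is an exact criterion.

**Theorem III.** *Let $\rho$ be the step and let $N_0$ be the size of the smaller class. Almost surely, a memorizing network exists if and only if $\sum_j\lfloor b_j^{-2}\rfloor\ge N_0$. If $m/(k\sqrt N)\to\lambda\in(0,\infty)$, the probability of this event tends to $2\Phi(\lambda\sqrt\pi)-1$.*

*Proof.* Say that a neuron *cuts off* $e_i$ if its values at $e_i$ and at the origin differ. By Bessel's inequality, neuron $j$ cuts off at most $\lfloor b_j^{-2}\rfloor$ centres. Centres cut off by no neuron receive the same output, so one whole class must be cut off.

Conversely, $b_j^{-2}$ is almost surely not an integer. Hence one of the weights $\pm|I|^{-1/2}\sum_{i\in I}e_i$ cuts off exactly any prescribed nonempty set $I$ with $|I|\le\lfloor b_j^{-2}\rfloor$. Partitioning the smaller class into such sets proves the criterion.

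For $t>0$,
$$\mathbb E\exp\Big(-\frac{tk^2}{m^2}\sum_jb_j^{-2}\Big)=\Big(1-\frac1m\int_0^m(1-e^{-t/x^2})\,dx\Big)^m\to e^{-\sqrt{\pi t}}.$$
The limit is the Laplace transform of $\pi/(2G^2)$. The floors cost at most $m=o(N)$, and $N_0/N\to1/2$ in probability. So the probability tends to $\mathbb P\{G^2\le\pi\lambda^2\}$. ∎

## IV. Random weights

Now the weights are random and the biases are learned. Recall the rate–distortion function of a fair coin,
$$R(D)=\ln2+D\ln D+(1-D)\ln(1-D),\qquad 0\le D\le\tfrac12 .$$

**Theorem IV.** *Let $\rho$ be the step, ReLU or hardtanh, and let $mL/N\to\lambda\in(0,\infty)$.*

1. *If $\lambda>\ln2$, a memorizing network exists whp.*
2. *If $\lambda\le\ln2$, the least error converges in probability to the solution $D\in[0,\frac12)$ of $R(D)=\lambda$.*

*Remark.* Part 1 holds for any labels fixed before the weights are drawn. The proof finds a memorizing network, or one with error at most $D+\varepsilon$, in a single pass over the neurons. It tries $O(\ln N)$ biases per neuron.

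### Reduction to a Gaussian matrix

Write $w_j=g_j/|g_j|$ with $g_j$ standard Gaussian, and put $X_{ij}=(g_j\mid e_i)$. The matrix $X$ has independent standard Gaussian entries. Denote its rows by $X_i$. For the step and ReLU, rescaling the parameters turns $f(e_i)$ into $F(X_i)$, where
$$F(x)=a_0+\sum_ja_j\,\rho(\sigma_jx_j-b_j)\tag{1}$$
and all $\sigma_j=1$.

The numbers $(w_j\mid e_i)$, $i\le N$, lie in an interval of length $\sqrt2<2$. On this interval a hardtanh neuron is an affine image of $(\pm t-b)_+$ for some $b$, and every $(t-b)_+$ with $b\ge0$ arises in this way. It therefore suffices to treat the step ($d=0$) and ReLU ($d=1$), provided we allow $\sigma_j=\pm1$ in the converse and use only $\sigma_j=1$, $b_j\ge0$ in the construction.

In this section a network is a function (1), and $(\sigma,b)$ is its *hidden layer*. We write $\operatorname{err}F$ for the fraction of $i$ with $y_iF(X_i)\le0$.

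Put
$$p(b)=\mathbb P\{G>b\},\qquad \kappa(b)=\frac1{1+b_+},\qquad \xi_b(t)=\kappa(b)^{-d}\rho(t-b).$$
Conditionally on $G>b$, call $(G-b)/\kappa(b)$ the *overshoot*. For $b\ge0$, Mills' ratio shows that its density is within constant factors of $\exp(-(1-\kappa)t-\kappa^2t^2/2)$, where $\kappa=\kappa(b)$. This gives two facts, the first being immediate for $b<0$.

- **(G1)** For all $b$, the overshoot has density at most $C$, and $\mathbb P\{G>b_++\kappa(b)\}\ge c\,p(b)$.
- **(G2)** For each fixed $\nu>0$, we have $\mathbb E\,\xi_b(G)^\nu\asymp p(b)$ uniformly in $b\ge0$.

We also use the Kolmogorov–Rogozin inequality [14]. If $Q(Y,t)=\sup_x\mathbb P\{x\le Y\le x+t\}$, the $Y_j$ are independent, and $0<t_j\le t$, then
$$Q\Big(\sum Y_j,t\Big)\le Ct\Big(\sum t_j^2\big(1-Q(Y_j,t_j)\big)\Big)^{-1/2}.\tag{2}$$

Both halves of the proof use the same potential. For $\Lambda\in(0,\infty]$ let
$$\psi(z)=-\ln\big(e^{-\Lambda}+(1-e^{-\Lambda})\Phi(z)\big),\qquad U(F)=\sum_i\psi\big(y_iF(X_i)\big).$$
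The function $\psi$ decreases from $\Lambda$ to $0$. Its value at zero is
$$R^*(\Lambda):=\ln\frac2{1+e^{-\Lambda}}.$$
If $D=1/(1+e^\Lambda)$ with $\Lambda<\infty$, direct computation gives
$$(R^*)'(\Lambda)=D,\qquad R^*(\Lambda)=R(D)+\Lambda D.\tag{3}$$

### Only $O(\ln N)$ biases matter

**Lemma 1.** *Let $mL\le N$ and fix $\delta>0$. There is a set $\Gamma$ of $O(\ln N)$ reals for which the following holds whp. To each hidden layer one can assign a hidden layer with biases in $\Gamma$, so that for every network $F$ on the first there is a network $\tilde F$ on the second with*
$$|F(X_i)-\tilde F(X_i)|\le|\tilde F(X_i)|\quad\text{for all but }2\delta N\text{ indices }i.$$

*Proof.* Let $B=\sqrt{6\ln N}$. Whp all $|X_{ij}|<B$. Without changing the space of output vectors $(F(X_i))_i$, we may then move all biases into $[-B,B]$. For the step we may also assume $b_j\ge0$, by replacing neurons with their complements. We treat $\sigma=(1,\dots,1)$. The bad events below have probability $O(e^{-N})$, so a union bound covers all $2^m$ sign vectors.

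We shall choose a large constant $K$ and then a small constant $\eta$. Let $\Gamma$ be a grid through $0$ spanning $[-B,B]$, in which the successor of $\beta$ is $\beta+\eta\kappa(\beta)$. Then $|\Gamma|=O(\ln N)$ and $|\Gamma|^m\le e^{N+o(N)}$.

Round $b_j$ down to $\beta_j\in\Gamma$, and abbreviate $p_j=p(\beta_j)$, $\kappa_j=\kappa(\beta_j)$ and $\xi_j=\xi_{\beta_j}$. After rescaling the $a_j$,
$$F(x)=a_0+\sum_ja_j(\xi_j-\Delta_j)(x_j),\qquad \Delta_j(t)=\xi_j(t)-\kappa_j^{-d}\rho(t-b_j).$$
We have $0\le\Delta_j\le v_j\le1$, where
$$v_j(t)=[\beta_j<t\le\beta_j+\eta\kappa_j]\ \text{ for the step},\qquad v_j(t)=\eta\,[t>\beta_j]\ \text{ for ReLU}.$$
By (G1), $\mathbb Ev_j(G)^2\le C\eta p_j$.

If $\sum_{a_j\ne0}p_j\le K$, put $\tau=0$. Otherwise choose $\tau>0$ with
$$\sum_jp_j\min(1,a_j^2/\tau^2)=K.\tag{4}$$
In both cases the *head* $J=\{j:|a_j|>\tau\}$ satisfies $\sum_{j\in J}p_j\le K$. Define
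$$\tilde F(x)=a_0-\sum_{j\notin J}a_j\mathbb E\Delta_j(G)+\sum_ja_j\xi_j(x_j),$$
$$S(x)=\sum_{j\in J}|a_j|v_j(x_j),\qquad T(x)=\sum_{j\notin J}a_j\big(\Delta_j(x_j)-\mathbb E\Delta_j(G)\big).$$
Then $|F-\tilde F|\le S+|T|$. It suffices to show, simultaneously for all $F$, that at most $\delta N$ rows lie in $A=\{|\tilde F|<S+\tau\}$ and at most $\delta N$ rows have $|T|>\tau$.

*Step 1: $A$ has Gaussian measure at most $C(K^{-1/2}+\eta K)$.* On $A$ we have $|\tilde F|<2\tau$ or $|\tilde F|<2S$.

The first event is empty if $\tau=0$, so let $\tau>0$. We have $\xi_j(G)\le\xi_j(0)$ with probability at least $1/2$. By (G1), $\xi_j(G)\ge\xi_j(0)+1$ with probability at least $cp_j$. Hence $Q(\xi_j(G),\frac12)\le1-cp_j$. Apply (2) to the nonzero terms $a_j\xi_j$, with $t=4\tau$ and $t_j=\min(\tau,|a_j|)/2$. By (4), the first event has probability at most $CK^{-1/2}$.

For the step, the second event requires $S\neq0$, which has probability at most $C\eta K$. For ReLU, condition on $I=\{j\in J:x_j>\beta_j\}$. The event is empty if $I$ is empty. Otherwise let $j\in I$ maximize $|a_j|$, so that $S\le\eta|I||a_j|$. Given the other coordinates, $\tilde F/a_j$ is a translate of an overshoot. By (G1), the conditional probability is at most $C\eta|I|$, and $\mathbb E|I|\le K$.

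*Step 2: few rows lie in $A$.* We use a large ghost sample, as in [15]. Let $\nu$ be a large integer. By Step 1 we can choose $K$, and then any small enough $\eta$, so that every $A$ has measure at most $1/(2\nu)$.

Fix $\beta\in\Gamma^m$. Each $A$ is the intersection of two positivity sets of functions in the span of $1$, the $\xi_j$ and the $v_j$. This span has dimension at most $2m+1=o(N)$. By Sauer's lemma, the sets $A$ have $e^{o(N)}$ traces on any $(\nu+1)N$ points.

Suppose some $A$ contains more than $\delta N$ rows. Draw $\nu N$ further Gaussian points. With probability at least $1/2$, at most $N$ of them fall in $A$, so its trace on all the points has size at most $2N$. Given the unordered set of all points, the rows form a uniformly random $N$-subset. The supposition therefore has probability at most
$$2\,e^{o(N)}\,2^N\big(2/(\nu+1)\big)^{\delta N}.$$
This is at most $e^{-3N}$ for large $\nu=\nu(\delta)$. Now sum over $\beta$.

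*Step 3: few rows have $|T|>\tau$.* If $\tau=0$, then $T=0$, so let $\tau>0$. For fixed $\beta$ and $u\in\{\pm1\}^N$, put
$$W_j=\sup_{\beta_j\le b_j\le\beta_j+\eta\kappa_j}\Big|\sum_iu_i\big(\Delta_j(X_{ij})-\mathbb E\Delta_j(G)\big)\Big|.$$
These variables are independent. For $t>0$, symmetrization with independent fair signs $\epsilon_i$ gives
$$\mathbb Ee^{tW_j}\le\mathbb E\exp\Big(2t\sup_{b_j}\Big|\sum_i\epsilon_i\Delta_j(X_{ij})\Big|\Big).$$
The supremum is at most the largest absolute partial sum of the $\epsilon_iv_j(X_{ij})$, taken in a suitable order. For the step, order the $X_{ij}$ increasingly. For ReLU, order them decreasingly and use $\Delta_j(x)=\kappa_j^{-1}\int_{\beta_j}^{b_j}[x>s]\,ds$. Lévy's maximal inequality now yields
$$\mathbb Ee^{tW_j}\le4\,\mathbb E\exp\Big(2t^2\sum_iv_j(X_{ij})^2\Big)\le4\exp\big(Ct^2e^{2t^2}\eta p_jN\big).$$

Consider vectors $\alpha$ whose entries are powers of two in $[1/N,1]$, with $\sum p_j\alpha_j^2\le5K$. There are at most $e^{N+o(N)}$ of them. Taking $t=6\alpha_j/\delta$ for $W_j$ gives
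$$\mathbb P\Big\{\sum\alpha_jW_j>\delta N\Big\}\le4^m\exp(-6N+C_\delta\eta KN)\le e^{-5N}$$
for small $\eta$. So, outside an event of probability $e^{-N}$, we have $\sum\alpha_jW_j\le\delta N$ for all $\beta,u,\alpha$.

Given $F$, round $\max\big(1/N,\min(1,|a_j|/\tau)\big)$ up to a power of two $\alpha_j$. This $\alpha$ is admissible by (4). Taking $u_i$ to be the sign of $T(X_i)$, we get
$$\sum_i|T(X_i)|\le\tau\sum_j\alpha_jW_j\le\tau\delta N.$$
Hence at most $\delta N$ rows have $|T|>\tau$. ∎

**Lemma 2.** *Let $mL\le N$, and fix $\Lambda<\infty$, $s\ge1$ and $\varepsilon>0$. Whp, for every $j\le m$, every network $F$ using only the first $j$ neurons satisfies*
$$jL/N\ge R^*(s\Lambda)-sU(F)/N-\varepsilon,\tag{5}$$
$$jL/N\ge R^*(\Lambda)-\Lambda\operatorname{err}F-\varepsilon.\tag{6}$$

*Proof.* It is enough to obtain (5) with a constant multiple of $\varepsilon$. Round $j$ up to a multiple of $\lceil\varepsilon N/L\rceil$ or to $m$. This leaves boundedly many values, so we may treat a single one, say $j=m$.

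Choose levels $t_1<\dots<t_\ell$ such that $\psi(t)$ and $\psi(-t)$ vary by at most $\varepsilon$ on each of the closed intervals into which the levels divide $\mathbb R$. Apply Lemma 1 with $\delta=\varepsilon/\ell$ to $F-t_1,\dots,F-t_\ell$. The approximants $\tilde F_1,\dots,\tilde F_\ell$ share one hidden layer.

Let $\hat x_i$ be the largest $t_l$ with $\tilde F_l(X_i)>0$, or $t_1$ if there is none. For all but $2\varepsilon N$ indices, $\hat x_i$ and $F(X_i)$ lie in a common interval. Thus
$$\Big|U(F)-\sum_i\psi(y_i\hat x_i)\Big|\le(1+2\Lambda)\varepsilon N.$$
By Sauer's lemma, $\hat x$ belongs to a set, determined by $X$ alone, of size at most
$$(2|\Gamma|)^m\big(eN/(m+1)\big)^{\ell(m+1)}\le e^{mL+o(N)}.$$

The two numbers $e^{-\psi(\pm t)}$ lie in $[e^{-\Lambda},1]$ and sum to $1+e^{-\Lambda}$. By convexity, $\mathbb Ee^{-s\psi(y_it)}\le e^{-R^*(s\Lambda)}$. Markov's inequality and a union bound show that whp
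$$s\sum_i\psi(y_i\hat x_i)\ge NR^*(s\Lambda)-mL-\varepsilon N$$
for every $\hat x$ in that set. This proves (5).

For (6), apply (5) with $s=1$ to $tF$ and let $t\to\infty$. ∎

### Each bias gains $L$

Let $M=\lfloor(\log_2N)/100\rfloor$, and from now on define $\beta_l\ge0$ by $p(\beta_l)=2^{-l}$. For $1\le l\le M$, let $\zeta_l$ be $\xi_{\beta_l}$ standardized so that $\zeta_l(G)$ has mean $0$ and variance $1$.

The variable $\xi_{\beta_l}(G)$ vanishes with probability at least $1/2$, so its variance is $\asymp2^{-l}$ by (G2). Hence $\zeta_l$ equals a constant $-\mu_l$ on $(-\infty,\beta_l]$, and for fixed $\nu\ge1$,
$$0<\mu_l\le C2^{-l/2},\qquad\|\zeta_l(G)\|_\nu\le C_\nu2^{l/2},\qquad \mathbb E\big[(\zeta_l(G)+\mu_l)^2;\,G\le\beta_{l+1}\big]\ge c.\tag{7}$$
The last bound follows from (G1), because $\mathbb P\{G\le\beta_{l+1}\mid G>\beta_l\}=\frac12$. Hölder's inequality with exponents $4$ and $4/3$, together with (G2), also gives
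$$\mathbb E\,\zeta_l(G)\zeta_{l'}(G)\le C2^{-|l-l'|/4}.\tag{8}$$

The next lemma covers every unit vector, so we will not need to show that the algorithm's gradient stays spread out.

**Lemma 3.** *Let $G_1,\dots,G_N$ be independent standard Gaussians and $Z_l=\sum_iu_i\zeta_l(G_i)$. Uniformly over unit vectors $u$,*
$$\mathbb E\max_{l\le M}Z_l^2\ge(2-o(1))L.$$

*Proof.* Let $I=\{i:u_i^2\ge2^{-M/2}\}$, so that $|I|\le2^{M/2}$. Put $\omega=\sum_{i\in I}u_i^2$. Split $Z_l=Z_l'+Z_l''$ into the sums over $I$ and its complement. The two parts are independent and centred. By Jensen's inequality it suffices to prove the bound for either one.

Suppose $\omega\ge1/L$. For $i\in I$ and $M/2+1\le l\le M$, consider the event that $\beta_l<G_i\le\beta_{l+1}$ and $G_{i'}\le\beta_l$ for all other $i'\in I$. These events are disjoint, and the condition on the other indices has probability at least $1/2$. On this event,
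$$Z_l'=u_i\big(\zeta_l(G_i)+\mu_l\big)-\mu_l\sum_{i'\in I}u_{i'}.$$
The last term is at most $\mu_l|I|^{1/2}\le C$ in absolute value. Use $(a-b)^2\ge a^2/2-b^2$ and (7), and sum over the events. This gives $\mathbb E\max_l(Z_l')^2\ge c\omega M-C$, which exceeds $2L$ for large $N$.

Suppose $\omega<1/L$. Keep only the $l\le M/10$ divisible by $\lceil L\rceil$. There are $e^{(1-o(1))L}$ of them. The function $L^{-1}\ln\sum_le^{Lz_l}$ is within $1$ of $\max_lz_l$, and its third derivative in a direction $v$ is at most $CL^2\|v\|_\infty^3$ in absolute value.

Replace the vectors $(\zeta_l(G_i))_l$, $i\notin I$, one at a time by Gaussian vectors with the same mean and covariance (Lindeberg's method, as in [16]). By (7), the expectation of this function at $Z''$ changes by at most
$$CL^2\,2^{3M/20}\sum_{i\notin I}|u_i|^3\le CL^22^{-M/10}=o(1).$$
By (8), any two coordinates of the resulting Gaussian vector have mean square difference at least $2-o(1)$. Sudakov–Fernique comparison with independent Gaussians gives $\mathbb E\max_lZ_l''\ge(1-o(1))\sqrt{2L}$. Squaring finishes the proof. ∎

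**The algorithm.** Fix $\Lambda\in(0,\infty]$ and start with $F=0$. For $j=1,\dots,m$, do the following.

1. Compute $z_i=y_iF(X_i)$ and $h_i=-\psi'(z_i)$. If $|h|<\sqrt N/\ln N$, stop.
2. Choose $l\le M$ maximizing $|Z_l|$, where $Z_l=|h|^{-1}\sum_iy_ih_i\zeta_l(X_{ij})$. Put $\theta=Z_l/|h|$.
3. Form $F^+(x)=(1+\theta^2/2)\big(F(x)+\theta\zeta_l(x_j)\big)$. Replace $F$ by $F^+$ if this lowers $U$.

**Lemma 4.** *Let $mL=O(N)$. If the algorithm ends with the network $F$ after processing $j$ neurons, then whp*
$$jL/N\le R^*(\Lambda)-U(F)/N+o(1).\tag{9}$$

*Proof.* Write $h(z)=-\psi'(z)$. Since $\Phi''(z)=-z\Phi'(z)$, we have
$$\psi''(z)-zh(z)=h(z)^2.\tag{10}$$
For $\Lambda<\infty$, and also on $z\ge0$ for $\Lambda=\infty$, the function $\psi$ is bounded and its first three derivatives decay faster than any power. For $\Lambda=\infty$ and $z\to-\infty$, the expansion of Mills' ratio gives $\psi\sim z^2/2$, $h\sim|z|$, $\psi''\to1$ and $\psi'''\to0$. In all cases, for $t\ge0$ and real $z,x$, Taylor's formula therefore gives
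$$\begin{aligned}
\psi((1+t)z)&=\psi(z)-tzh(z)+O\big(t^2(1+\psi(z))\big),\\
\psi(z+x)&=\psi(z)-xh(z)+\tfrac12x^2\psi''(z)+O(|x|^3),\\
(z+x)h(z+x)&=zh(z)+O\big((|x|+|x|^3)(1+\psi(z))\big).
\end{aligned}$$
Also $1+\psi(z+x)\le C(1+x^2)(1+\psi(z))$.

Condition on the past at a step where the algorithm does not stop. The next column $(G_i)$ of $X$ is still standard Gaussian. Put $\Omega=|\theta|(1+\max_{i,l}|\zeta_l(G_i)|)$. Combine the expansions with $t=\theta^2/2$ and $x=\theta y_i\zeta_l(G_i)$, and sum over $i$. Using (10) and $U(F)\le U(0)\le N$, we obtain
$$U(F^+)=U(F)-\theta|h|Z_l+\tfrac12\theta^2|h|^2+\mathcal E=U(F)-\tfrac12Z_l^2+\mathcal E,$$
where
$$|\mathcal E|\le\theta^2\max_l\Big|\sum_i\psi''(z_i)\big(\zeta_l(G_i)^2-1\big)\Big|+CN(\Omega^3+\Omega^6).$$

By (7) and the Marcinkiewicz–Zygmund inequality, the following bounds hold in $\|\cdot\|_\nu$ for every fixed $\nu$:

- $\max_l|Z_l|$ and $\max_{i,l}|\zeta_l(G_i)|$ are at most $N^{1/200+o(1)}$;
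- the maximum in the bound on $\mathcal E$ is at most $N^{1/2+1/100+o(1)}$.

Since $|h|\ge\sqrt N/\ln N$, Hölder's inequality gives $\|\mathcal E\|_2\le N^{-0.47+o(1)}$.

By Lemma 3, the decrease $(U(F)-U(F^+))_+$ has conditional mean at least $(1-o(1))L$. Its conditional second moment is at most $N^{1/10}$. The centred decreases, summed until the algorithm ends, form a martingale of variance at most $mN^{1/10}=o(N^2)$. Since $U(0)=NR^*(\Lambda)$, Chebyshev's inequality gives (9). ∎

### Proof of Theorem IV

*Part 1.* Run the algorithm with $\Lambda=\infty$. By (9) and $U\ge0$, whp it processes at most $(\ln2+o(1))N/L$ neurons. It therefore stops in step 1, leaving $m'\ge cN/L$ columns of $X$ unexamined.

Put $v_i=(1-z_i)_+$. Since $h(z)\ge c(1-z)_+$, we have $|v|^2\le CN/\ln^2N$. Add to $F$ the function
$$\frac1{m'}\sum_{j\text{ unexamined}}\Big(\sum_{i'}y_{i'}v_{i'}\zeta_1(X_{i'j})\Big)\zeta_1(x_j).$$
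Conditionally on the past, this changes $z_i$ by an average of $m'$ independent variables with mean $v_i$. Each has subexponential norm at most $C|v|$, because $\zeta_1(G)$ is subgaussian. By Bernstein's inequality, the average differs from $v_i$ by more than $1/2$ with probability at most
$$2\exp\big(-cm'/(1+|v|^2)\big)\le2\exp(-c\ln^2N/L)=o(1/N).$$
Since $z_i+v_i\ge1$, whp the new network has $y_iF(X_i)\ge1/2$ for all $i$.

*Part 2.* Here $mL\le N$ for large $N$, and $o(1)$ denotes convergence to zero in probability. If $D>0$, apply (6) with $\Lambda=\ln((1-D)/D)$. By (3), every network has error at least $D-o(1)$.

For the upper bound, fix $D_1\in(D,\frac12)$ and run the algorithm with $\Lambda=\ln((1-D_1)/D_1)$. Let it end with $F$ after $j$ neurons. For each fixed $s>1$, inequalities (5) and (9) give
$$(s-1)U(F)/N\ge R^*(s\Lambda)-R^*(\Lambda)-o(1).$$
Letting $s\downarrow1$ and using (3), we get $U(F)/N\ge\Lambda D_1-o(1)$. Then (9) gives $jL/N\le R(D_1)+o(1)$. As $R(D_1)<\lambda$, whp the algorithm stopped in step 1.

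The function $h$ is positive and continuous, so any fixed bounded interval contains only $o(N)$ of the $z_i$. Hence $U(F)/N=\Lambda\operatorname{err}F+o(1)$. Compare (9) with (6), applied to a fixed $\Lambda'\in(0,\Lambda)$:
$$(\Lambda-\Lambda')\operatorname{err}F\le R^*(\Lambda)-R^*(\Lambda')+o(1).$$
Letting $\Lambda'\uparrow\Lambda$ gives $\operatorname{err}F\le D_1+o(1)$. Finally let $D_1\downarrow D$. ∎

## V. Fully random case

We recall Cover's theorem [6]. Random labels of $N$ vectors in $\mathbb R^t$ are realized by a linear functional with probability at most $\mathbb P\{\operatorname{Bin}(N-1,\frac12)<t\}$. Equality holds if every $t$ of the vectors are linearly independent.

**Theorem V.** *Let $\rho$ be the step, let weights and biases be random, and suppose*
$$\frac{m}{kN}\sqrt{\frac{8\ln N}{n}}\to\lambda.$$
*The probability that a memorizing network exists tends to $0$ if $\lambda<1$ and to $1$ if $\lambda>1$.*

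*Proof.* A neuron is nonconstant on the centres with probability at most
$$k^{-1}\mathbb E\max_i|(w\mid e_i)|\le k^{-1}\sqrt{2\ln(2N)/n}.$$
For $\lambda<1$, whp at most $(\lambda+o(1))N/2$ neurons are nonconstant, and Cover's bound applies.

Let $\lambda>1$, and choose $0<\varepsilon<1/20$ with $(1-\varepsilon)\lambda>1+4\varepsilon$. Suppose $|b|\le(1-\varepsilon)\sqrt{2\ln N/n}$. Writing $w=g/|g|$ and using Gaussian tail estimates, we see that the hyperplane has at least $N^\varepsilon$ centres on each side with probability $1-o(1)$. So whp at least $m_0=\lceil(\frac12+2\varepsilon)N\rceil$ neurons split the centres in this way.

Keep $m_0$ of them, condition on the sizes of their sides, and pass to complements where necessary. Their values form an $N\times m_0$ matrix with independent columns. Each column is the indicator of a uniformly random set of a given size in $[N^\varepsilon,N/2]$.

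We claim that whp every $t_0=\lceil(\frac12+\varepsilon)N\rceil$ rows are independent. A generic linear map to $\mathbb R^{t_0}$ preserves this property, so Cover's formula then finishes the proof.

A minimal dependent set of $t\le t_0$ rows has a linear relation with no zero coefficient, determined up to scale by some $t-1$ columns. The remaining columns, at least $\varepsilon N$ of them, must satisfy it too. Pair $\lceil t/2\rceil$ of these rows with distinct rows outside the set, and let $Y$ count the pairs on which a new column is nonconstant.

Swapping within pairs and applying the Erdős–Littlewood–Offord inequality, we find that the column satisfies the relation with probability at most $\mathbb E(1+Y)^{-1/2}$. A direct count gives $\mathbb EY\ge tN^{\varepsilon-1}/2$ and $\operatorname{Var}Y\le C\,\mathbb EY$. By the second moment method and Chebyshev's inequality, the probability is at most $(1+tN^{\varepsilon-1})^{-c}$. The claim thus fails with probability at most
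$$\sum_{t\le t_0}(eN/t)^{2t}\,(1+tN^{\varepsilon-1})^{-c\varepsilon N}.$$
This tends to zero, as one sees by splitting the sum at $N^{1-\varepsilon}$ and $N^{1-\varepsilon/2}$. ∎

## VI. Discussion

For the step activation, Theorems IV and V show that learning the biases divides the required width by
$$(1+o(1))\cdot k\sqrt{\frac{n}{2\ln N}}\cdot\frac{\log_2\ln N}{2}.$$
The factor $k\sqrt{n/(2\ln N)}$ is the counterpart of the $1/\sqrt n$ separation probability in [1]. It arises because most hyperplanes with uniform biases miss the data. The last factor requires looking at the labels: by Cover's bound, every hidden layer chosen independently of them needs width at least $(\frac12-o(1))N$.

The centres need not be exactly orthonormal in Theorem IV. If their Gram matrix $\Sigma$ satisfies $m\|\Sigma-I\|_F^2\to0$, Pinsker's inequality puts $X$ within $o(1)$ of a standard Gaussian matrix in total variation. This covers independent uniform centres on the sphere when $n\ge N^3$.

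For the step activation and orthonormal centres, the radius can be made explicit. Whp all $|X_{ij}-\beta_l|$ exceed $N^{-3}$ and all $|g_j|\le2\sqrt n$. The constructed network is then constant on each ball of radius $1/(2N^3\sqrt n)$.

Theorem IV is asymptotic, and the error terms in our proof decay too slowly to predict the capacity at practical widths. It also leaves open how the capacity changes when the balls are larger or the dimension is below $N$.

## References

[1] O. Schavemaker, "Separating balls with partly random hyperplanes with a view to partly random neural networks," arXiv:2505.10470, 2025.

[2] S. Dirksen, M. Genzel, L. Jacques and A. Stollenwerk, "The separation capacity of random neural networks," *J. Mach. Learn. Res.* 23, 2022.

[3] Y. Liu and J. Yang, "Two-layer random ReLU networks can separate disjoint classes," arXiv:2611.04211, 2026.

[4] E. Williams et al., "Expressivity of neural networks with random weights and learned biases," arXiv:2407.00957.

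[5] S. Chaudhari and J. M. F. Moura, "Bias-only training dynamics in ReLU networks," arXiv:2611.24797, 2026.

[6] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.* 14, 1965.

[7] E. B. Baum and D. Haussler, "What size net gives valid generalization?" *Neural Comput.* 1, 1989.

[8] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.* 20, 2019.

[9] D. A. Darling and P. Erdős, "A limit theorem for the maximum of normalized sums of independent random variables," *Duke Math. J.* 23, 1956.

[10] R. Venkataramanan, T. Sarkar and S. Tatikonda, "Lossy compression via sparse linear regression: computationally efficient encoding and decoding," arXiv:1212.1707.

[11] Y. Freund, "An adaptive version of the boost by majority algorithm," *Mach. Learn.* 43, 2001.

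[12] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems*, Springer, 1985.

[13] R. A. Servedio, "Every linear threshold function has a low-weight approximator," *Comput. Complexity* 16, 2007.

[14] B. A. Rogozin, "On the increase of dispersion of sums of independent random variables," *Theory Probab. Appl.* 6, 1961.

[15] J. Komlós, J. Pach and G. Woeginger, "Almost tight bounds for ε-nets," *Discrete Comput. Geom.* 7, 1992.

[16] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213.
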